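\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Idx}{{\mathcal I}}
\newcommand{\T}{{\mathcal T}}
\newcommand{\Hm}{{\mathcal H}}
\newcommand{\Ord}{{\mathcal O}}
\DeclareMathOperator{\rank}{rank}
\newtheorem{defi}{Definition}[section]
\newtheorem{lemm}[defi]{Lemma}
\newtheorem{theo}[defi]{Theorem}
\newtheorem{coro}[defi]{Corollary}
\newtheorem{rema}[defi]{Remark}
\title{Nested bases for positive definite $\Hm$-matrices
  with $\Hm$-matrix inverses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent
Hierarchical matrices ($\Hm$-matrices) use independent factors of
rank $k$ on each of the $L$ levels of a cluster tree.
The nested bases of $\Hm^2$-matrices can save a factor of $L$ in
storage, but a general $\Hm$-matrix needs nested bases of rank
proportional to $kL$.

Here we ask which $\Hm$-matrices can be inverted without leaving the
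format. We prove that for symmetric positive definite matrices this
property \emph{forces} a nested structure: on a regular cluster tree
with weak or standard admissibility, if $A$ and $A^{-1}$ have local
rank $k$, both are $\Hm^2$-matrices of average rank $\Ord(k)$.
If $A$ only has a symmetric approximate inverse of local rank $k$ with
residual $\delta\leq 1/2$, an average rank of
$\Ord(k\lceil L/\log(\epsilon^2/\delta)\rceil)$ suffices for the
relative accuracy $\epsilon$, provided that $\epsilon^2/\delta$ exceeds
a constant multiple of $L^6$. For weak admissibility and
$\epsilon\leq 1/12$, this bound is optimal up to a constant factor.
\end{abstract}

\section{Introduction}

Hierarchical matrices go back to \cite{HA99}. They split an
$n\times n$ matrix into blocks of rank $k$ on $L\sim\log n$ levels and
require $\Ord(nkL)$ units of storage. If the factors of all blocks can
be expressed in nested bases of rank $\Ord(k)$, we obtain an
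$\Hm^2$-matrix \cite{HAKHSA00,BOHA02}, and $\Ord(nk)$ units are enough.
For the simplest block structure, the two formats are also known as
HODLR and hierarchically semi-separable (HSS) matrices.

B\"orm and G\"ordes \cite{BOGO14} solve systems with this simple
structure exactly, using $\Ord(n\log^2 n)$ operations for the setup and
$\Ord(n\log n)$ for each right-hand side. They set their method apart
from two earlier approaches. Inverting or factorizing within the
$\Hm$-matrix format is in general not exact, since ranks have to be
truncated. The HSS solver of \cite{CHGUPA06} is exact and has linear
complexity, but it needs nested bases.

These two restrictions look unrelated, so we may ask how much is gained
by the first approach: is there an $\Hm$-matrix that has no nested bases
of small rank, but can still be inverted within its format?

We show that for symmetric positive definite matrices the answer is
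negative, as long as ranks are averaged over each level. If $A$ and
$A^{-1}$ are $\Hm$-matrices of rank $k$, they are $\Hm^2$-matrices of
average rank $\Ord(k)$, and larger ranks are exponentially rare.
This holds for weak and standard admissibility in any fixed spatial
dimension, provided that the cluster tree is regular, i.e., has a fixed
number of sons and all leaves on one level. For the simple structure the
average rank is below $2k$, the constant $2$ is sharp, and one logarithm
can be removed from each of the two bounds of \cite{BOGO14} for these
matrices.

In practice inverses are approximate, so most of the paper is concerned
with a symmetric $\Hm$-matrix $C$ of rank $k$ satisfying
$\|I-CA\|\leq\delta\leq 1/2$ in the spectral norm. We construct an
$\Hm^2$-matrix approximation of $A$ with relative error $\epsilon$ and
average rank
\begin{equation}\label{law}
  \Ord\left(k\left\lceil\frac{L}{\log(\epsilon^2/\delta)}\right\rceil\right)
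  \qquad\text{if } \epsilon^2/\delta\gtrsim L^6.
\end{equation}
The condition number of $A$ does not appear. In particular, a residual
that decreases like any fixed power of $n$ already leads to the average
rank $\Ord(k)$ at an error of $\Ord(\sqrt L\,\delta^{1/4})$. For the
simple structure and $\epsilon\leq 1/12$ we prove a matching lower bound.

Earlier work mostly concerns the opposite implication. By the nullity
theorem \cite{FIMA86}, inversion preserves HSS ranks, while it does not
preserve HODLR ranks; see \cite{HAKHKR04,MAROKR20}. That the factors of
different blocks tend to be related in applications has been noted in
\cite{MAROKR20,BRHUME24}. Inverses of elliptic stiffness matrices can be
approximated by $\Hm$-matrices \cite{BEHA03,FAMEPR15} and also by
$\Hm^2$-matrices \cite{BO10}, but the proofs use the differential
equation. The only bound we know for deducing nested ranks from block
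ranks in general is $\Ord(kL)$, obtained by collecting the factors of
all levels. We take the description of $\Hm^2$-matrices by far-field
ranks and the construction of nested projections from
\cite{BOHA02,BO07}. Our contribution is the estimate of these ranks and
the proof that it is sharp.

\section{Matrix structure and basic idea}

All matrices are real, and $\|\cdot\|$ is the Euclidean or spectral
norm. Let $\Idx$ be an index set of size $n$. For $t\subseteq\Idx$ we
identify $\R^t$ with the vectors supported in $t$ and write $\chi_t$ for
the orthogonal projection onto this space.

\begin{defi}[Regular cluster tree]
Let $b\geq 2$ and $\nu,L\geq 1$ be integers. A \emph{regular cluster
tree} consists of partitions $\T_0=\{\Idx\},\T_1,\ldots,\T_L$ of $\Idx$
into non-empty clusters such that each $t\in\T_\ell$ with $\ell<L$ is
the union of exactly $b$ sons in $\T_{\ell+1}$. Each level carries a
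reflexive and symmetric relation $\sim$. We require that every cluster
$t$ has at most $\nu$ \emph{neighbours} $s\sim t$, including itself, and
that the fathers of neighbours are neighbours.
\end{defi}

\begin{defi}[$\Hm$-matrix]
A block $t\times s$ with $t,s\in\T_\ell$ and $\ell\geq 1$ is
\emph{admissible} if $t\not\sim s$ and the fathers of $t$ and $s$ are
neighbours. We call $X\in\R^{\Idx\times\Idx}$ an \emph{$\Hm$-matrix of
rank $k\geq 1$} if $\rank X|_{t\times s}\leq k$ for all admissible blocks.
\end{defi}

The admissible blocks and the pairs of neighbouring leaves form a
partition of $\Idx\times\Idx$. If $t\not\sim s$ are on the same level,
$t\times s$ lies in an admissible block, so its rank is also at most $k$.

The \emph{simple structure}, or weak admissibility, has $b=2$, clusters
that are intervals, leaves of a common size $n_0$, and $t\sim s$ only
for $t=s$, so that $\nu=1$. For $k=1$ it gives the set $\Hm_L$ of
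\cite{BOGO14}. Standard admissibility on a regular grid in $\R^d$ has
$b=2^d$ and $\nu=3^d$, with touching cubes as neighbours.
Constants hidden in $\Ord(\cdot)$ depend only on $b$ and $\nu$ unless
we say otherwise.

\begin{defi}[Far-field rank]
Let $N(t)$ be the union of the neighbours of $t$, and let
$F(t):=\Idx\setminus N(t)$. The \emph{far-field rank} of $X$ in $t$ is
$\rho_X(t):=\rank X|_{t\times F(t)}$.
For a non-negative function $r$ on the clusters and $\alpha\geq 1$ we
use the means
\begin{equation*}
  |r|_{\alpha,\ell}
  := \Bigl(b^{-\ell}\sum_{t\in\T_\ell} r(t)^\alpha\Bigr)^{1/\alpha}.
\end{equation*}
\end{defi}

The far-field ranks are the minimal ranks of an $\Hm^2$-matrix
representation, cf.\ \cite{BO07}. Indeed, let the columns of $V_t$ and
$W_t$ be orthonormal bases of the ranges of $X|_{t\times F(t)}$ and
$X^*|_{t\times F(t)}$. Each admissible block has the form
$X|_{t\times s}=V_tB_{ts}W_s^*$ with a coupling matrix $B_{ts}$.
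If $t$ is a son of $p$, we have $F(p)\subseteq F(t)$ and therefore
$V_p|_t=V_tT_t$ with a transfer matrix $T_t$, and likewise for $W$.
Conversely, any nested row basis has to span the range of
$X|_{t\times F(t)}$, since this submatrix is covered by admissible
blocks of $t$ and its ancestors. Counting these blocks gives the
standard bound $\rho_X(t)\leq\nu bk\ell$ on level $\ell$ for an
$\Hm$-matrix of rank $k$.

For the simple structure, a much better bound follows from one
inequality.

\begin{lemm}[Splitting a cluster]\label{le:split}
Let $A$ be symmetric positive definite, and let
$\rho(t):=\rank A|_{t\times(\Idx\setminus t)}$. For disjoint sets
$t,s\subseteq\Idx$ we have
\begin{equation*}
  \rho(t)+\rho(s)
  \leq \rho(t\cup s)+\rank A|_{t\times s}+\rank A^{-1}|_{t\times s}.
\end{equation*}
\end{lemm}
\begin{proof}
Let $G_t:=(A^{1/2}|_{\Idx\times t}\;\;A^{-1/2}|_{\Idx\times t})$, and
let ${\mathcal G}_t$ be its range. Since
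$A^{1/2}{\mathcal G}_t=A\R^t+\R^t$, its dimension is $\#t+\rho(t)$.
From ${\mathcal G}_{t\cup s}={\mathcal G}_t+{\mathcal G}_s$ we obtain
\begin{equation*}
  m:=\dim({\mathcal G}_t\cap{\mathcal G}_s)=\rho(t)+\rho(s)-\rho(t\cup s).
\end{equation*}
An orthonormal basis of the intersection can be written as
$Z=G_tU=G_sV$. Then $U^*G_t^*G_sV=Z^*Z$ is the $m\times m$ identity,
so $m\leq\rank G_t^*G_s$. As $t$ and $s$ are disjoint, we have
\begin{equation*}
  G_t^*G_s=\begin{pmatrix}
    A|_{t\times s} & 0\\ 0 & A^{-1}|_{t\times s}
  \end{pmatrix}.\qedhere
\end{equation*}
\end{proof}

Viewing $A$ and $A^{-1}$ as Gram matrices of biorthogonal bases is
classical; see \cite{FIPT97} for relations between their diagonal
blocks. For three indices and vanishing blocks, the lemma reduces to the
weak transitivity of Gaussian conditional independence \cite{LNMA07}.

\begin{theo}[Simple structure]\label{th:simple}
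Let $A$ be symmetric positive definite, and let $A$ and $A^{-1}$ be
$\Hm$-matrices of ranks $k$ and $k'$ for the simple structure. Then
\begin{equation*}
  \sum_{t\in\T_\ell}\rho_A(t)\leq(k+k')(2^\ell-1)
  \qquad\text{for all } \ell\in\{0,\ldots,L\}.
\end{equation*}
\end{theo}
\begin{proof}
The sum vanishes for $\ell=0$. By Lemma~\ref{le:split}, applied to all
pairs of brothers, it grows by at most $2^{\ell-1}(k+k')$ from level
$\ell-1$ to level $\ell$.
\end{proof}

In a general $\Hm$-matrix, both sons can inherit the entire far-field
rank of their father. If the inverse is an $\Hm$-matrix as well, they
have to \emph{share} it, and so the average cannot grow with the level.

\section{General structures and approximate inverses}

We now consider any regular cluster tree and assume
\begin{equation}\label{assumption}
  \begin{gathered}
  A \text{ and } C \text{ are symmetric $\Hm$-matrices of rank } k,\\
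  A \text{ is positive definite},\qquad \|I-CA\|\leq\delta\leq 1/2.
  \end{gathered}
\end{equation}
The symmetric matrix $A^{1/2}CA^{1/2}$ is similar to $CA$, so its
eigenvalues are at least $1/2$, and we get
\begin{equation}\label{coercive}
  \langle y,Cy\rangle\geq\tfrac12\langle y,A^{-1}y\rangle
  \geq\frac{\|y\|^2}{2\|A\|}\qquad\text{for all } y\in\R^\Idx.
\end{equation}
Since $\|I-AC\|=\|I-CA\|$, the roles of $A$ and $C$ in
(\ref{assumption}) can be exchanged, and all results for $A$ also hold
for $C$. Replacing $(A,C)$ by $(A/\|A\|,\|A\|C)$, we may assume
$\|A\|=1$, and we do so throughout this section.

For a cluster $t$ we introduce two quadratic forms on $\R^t$,
\begin{align*}
  \varphi_t(x)&:=\langle\chi_{F(t)}Ax,C\chi_{F(t)}Ax\rangle, &
  \psi_t(x)&:=\langle\chi_{N(t)}Ax,C\chi_{N(t)}Ax\rangle-\langle x,Ax\rangle.
\end{align*}
The first measures the far field, while the second involves only
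entries of $A$ and $C$ close to $t$. Nevertheless, they almost coincide.

\begin{lemm}[Localization]\label{le:local}
For all clusters $t$ and all $x\in\R^t$ we have
$|\varphi_t(x)-\psi_t(x)|\leq\delta\|x\|^2$.
\end{lemm}
\begin{proof}
Let $f:=\chi_{F(t)}Ax$ and $w:=\chi_{N(t)}Ax$. The symmetry of $C$ yields
\begin{equation*}
  \langle f,Cf\rangle-\langle w,Cw\rangle
  =\langle f-w,C(f+w)\rangle=\langle f-w,CAx\rangle.
\end{equation*}
Since $x$ is supported in $N(t)$, we have
$\langle f-w,x\rangle=-\langle x,Ax\rangle$, and therefore
\begin{equation*}
  \varphi_t(x)-\psi_t(x)=\langle f-w,(CA-I)x\rangle.
\end{equation*}
The vectors $f$ and $w$ are orthogonal, so $\|f-w\|=\|Ax\|\leq\|x\|$.
\end{proof}

For $t\in\T_\ell$, let $r(t)$ be the number of eigenvalues of
$\varphi_t$ strictly greater than $2\ell\delta$, counted with
multiplicity, and let ${\mathcal E}_t\subseteq\R^t$ be the span of the
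corresponding eigenvectors. For $x\in\R^t$ orthogonal to
${\mathcal E}_t$, (\ref{coercive}) gives
$\|\chi_{F(t)}Ax\|^2\leq 2\varphi_t(x)\leq 4L\delta\|x\|^2$.
As $A$ is symmetric, this means that
\begin{equation}\label{singular}
  A|_{t\times F(t)} \text{ has at most } r(t)
  \text{ singular values greater than } \tau:=2\sqrt{L\delta}.
\end{equation}
Neighbouring clusters interact through blocks of unrestricted rank, so
we cannot argue with pairs of brothers as before. Instead we descend
several levels and compare clusters that are well separated. Let $q$ be
the smallest integer with $b^q\geq 2\nu^3$, and let
\begin{equation*}
  c:=\nu(\nu+1)b^q.
\end{equation*}

\begin{lemm}[Sharing the rank]\label{le:share}
Let $p\in\T_i$ and $i<\ell\leq\min\{i+q,L\}$. For all $\alpha\geq 1$ we have
\begin{equation*}
  \sum_{t\in\T_\ell,\ t\subseteq p}(r(t)-ck)_+^\alpha\leq\nu^3 r(p)^\alpha,
  \qquad\text{where } z_+:=\max\{z,0\}.
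\end{equation*}
\end{lemm}
\begin{proof}
In this proof, $t,t',s,u,u'$ denote clusters on level $\ell$.
For $t\subseteq p$, let ${\mathcal K}_t$ be the space of all
$x\in{\mathcal E}_t$ satisfying
\begin{align}
  \chi_sAx&=0 &&\text{for all } s\subseteq N(p)\text{ with } s\not\sim t,
  \label{cond1}\\
  \chi_sC\chi_uAx&=0 &&\text{for all } u\sim t\text{ and all }
     s\subseteq N(p)\text{ with } s\not\sim u.\label{cond2}
\end{align}
The matrices $\chi_sA\chi_t$ and $\chi_sC\chi_u$ appearing here have
rank at most $k$. There are at most $\nu b^q$ choices for $s$ and $\nu$
choices for $u$, so $\dim{\mathcal K}_t\geq(r(t)-ck)_+$.

Call $t$ and $t'$ \emph{close} if $t\sim u\sim u'\sim t'$ for some
$u,u'$. A cluster is close to at most $\nu^3$ clusters, including
itself. Greedy colouring therefore splits the clusters $t\subseteq p$
into at most $\nu^3$ classes, none of which contains two different
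close clusters.

Let ${\mathcal S}$ be one class, and let $x=\sum_{t\in{\mathcal S}}x_t$
with $x_t\in{\mathcal K}_t$. Due to $N(t)\subseteq N(p)$ and
(\ref{cond1}), we have
\begin{equation*}
  w_t:=\chi_{N(t)}Ax_t=\chi_{N(p)}Ax_t.
\end{equation*}
Let $t,t'\in{\mathcal S}$ be different. They are not neighbours, so
(\ref{cond1}) implies $\langle x_{t'},Ax_t\rangle=0$. For $u\sim t$ and
$u'\sim t'$ we have $u'\not\sim u$ and $u'\subseteq N(p)$, so
(\ref{cond2}) implies
\begin{equation*}
  \langle w_{t'},Cw_t\rangle
  =\sum_{u'\sim t'}\sum_{u\sim t}
    \langle Ax_{t'},\chi_{u'}C\chi_uAx_t\rangle=0.
\end{equation*}
All mixed terms vanish, and we conclude
$\psi_p(x)=\sum_{t\in{\mathcal S}}\psi_t(x_t)$. We apply
Lemma~\ref{le:local} to both sides and use
$\|x\|^2=\sum_t\|x_t\|^2$ and $x_t\in{\mathcal E}_t$. For $x\neq 0$
this gives
\begin{equation*}
  \varphi_p(x)\geq\sum_{t\in{\mathcal S}}\varphi_t(x_t)-2\delta\|x\|^2
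  >2(\ell-1)\delta\|x\|^2\geq 2i\delta\|x\|^2.
\end{equation*}
By the Courant-Fischer theorem, the direct sum of the spaces
${\mathcal K}_t$ has dimension at most $r(p)$, so
\begin{equation*}
  \sum_{t\in{\mathcal S}}(r(t)-ck)_+^\alpha
  \leq\Bigl(\sum_{t\in{\mathcal S}}\dim{\mathcal K}_t\Bigr)^\alpha
  \leq r(p)^\alpha.
\end{equation*}
Summing over the classes completes the proof.
\end{proof}

The factor $\nu^3$ does not depend on how far we descend, while the
number of descendants does. This gives a contraction.

\begin{theo}[Far-field ranks]\label{th:ranks}
Under the assumption (\ref{assumption}) we have
\begin{equation*}
  |r|_{\alpha,\ell}\leq 2\alpha ck
  \qquad\text{for all } \alpha\geq 1,\ \ell\in\{0,\ldots,L\}.
\end{equation*}
In particular, if $A$ is symmetric positive definite and $A$ and
$A^{-1}$ are $\Hm$-matrices of rank $k$, then $|\rho_A|_{\alpha,\ell}$
and $|\rho_{A^{-1}}|_{\alpha,\ell}$ are bounded by $2\alpha ck$.
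\end{theo}
\begin{proof}
The root has no far field, so $r(\Idx)=0$, and Lemma~\ref{le:share}
yields $r(t)\leq ck$ on all levels $\ell\leq q$. For $\ell>q$ we sum
the estimate of the lemma over $p\in\T_{\ell-q}$ and use Minkowski's
inequality to get
\begin{equation*}
  |r|_{\alpha,\ell}
  \leq ck+(\nu^3b^{-q})^{1/\alpha}|r|_{\alpha,\ell-q}
  \leq ck+2^{-1/\alpha}|r|_{\alpha,\ell-q}.
\end{equation*}
Convexity gives $2^{-1/\alpha}\leq 1-1/(2\alpha)$, and the first claim
follows by induction. For $C=A^{-1}$ we can take $\delta=0$, and
(\ref{singular}) becomes $\rho_A(t)\leq r(t)$. Exchanging $A$ and $C$
gives the bound for the inverse.
\end{proof}

By Markov's inequality, the fraction of clusters on a level with
$r(t)\geq 4\alpha ck$ is at most $2^{-\alpha}$. The theorem also applies
to some matrices that are neither symmetric nor definite.

\begin{coro}[Orthogonal matrices and squares]
If $X$, $X^*X$ and $XX^*$ are $\Hm$-matrices of rank $k$ on a regular
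cluster tree, then $|\rho_X|_{\alpha,\ell}$ and
$|\rho_{X^*}|_{\alpha,\ell}$ are at most $6\alpha ck$. In particular,
this holds for every $\Hm$-matrix of rank $k$ that is an orthogonal
matrix or an orthogonal projection.
\end{coro}
\begin{proof}
We double each index, keeping both copies in the same clusters, and use
\begin{align*}
  A&=\begin{pmatrix} I & X\\ X^* & I+X^*X\end{pmatrix}, &
  A^{-1}&=\begin{pmatrix} I+XX^* & -X\\ -X^* & I\end{pmatrix}.
\end{align*}
These are positive definite $\Hm$-matrices of rank $3k$, and the
far-field blocks of $X$ and $X^*$ are submatrices of those of $A$.
\end{proof}

\section{Construction and complexity}

For $\delta>0$, truncating in every cluster according to
(\ref{singular}) only leads to an error bound of order $b^{L/2}\tau$,
since a large block collects the errors of all its descendants. We
therefore split the levels into groups and build nested bases for each
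group separately.

\begin{theo}[Approximation]\label{th:approx}
Let (\ref{assumption}) hold on a regular cluster tree, and let
$g\in\{1,\ldots,L\}$. There is a symmetric matrix $\widehat A$ with
\begin{align*}
  \|A-\widehat A\|&\leq 14\lceil L/g\rceil\sqrt{\nu b^gL\delta}\,\|A\|, &
  |\rho_{\widehat A}|_{\alpha,\ell}&\leq 2\alpha ck\lceil L/g\rceil
\end{align*}
for all $\alpha\geq 1$ and all levels $\ell$.
\end{theo}
\begin{proof}
We may assume $\|A\|=1$. We write $A=A_{\rm near}+A_1+\ldots+A_L$,
where $A_h$ contains the admissible blocks of level $h$ and is zero
elsewhere, and split $\{1,\ldots,L\}$ into $\lceil L/g\rceil$ groups
$\{i+1,\ldots,j\}$ with $j-i\leq g$. Let us fix one group.

We define orthogonal projections $P_\ell$, starting with $P_{j+1}:=I$.
For $\ell=j,\ldots,i+1$ and $t\in\T_\ell$, let $Q_t$ project onto the
span of those left singular vectors of
\begin{equation*}
  Y_t:=P_{\ell+1}\chi_tA\chi_{F(t)}
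\end{equation*}
that belong to singular values greater than $\tau$, and let
$P_\ell:=\sum_{t\in\T_\ell}Q_t$. By induction, $P_{\ell+1}$ commutes
with $\chi_t$, so the range of $Q_t$ lies in $\R^t$ and in the range of
$P_{\ell+1}$. By (\ref{singular}), we have $\rank Q_t\leq r(t)$.
The matrix $D_\ell:=P_{\ell+1}-P_\ell$ commutes with $\chi_t$ and satisfies
\begin{equation}\label{localerror}
  \|D_\ell\chi_tA\chi_{F(t)}\|=\|(I-Q_t)Y_t\|\leq\tau.
\end{equation}
We let $X_\ell:=A_{i+1}+\ldots+A_\ell$ and approximate $X_j$ by
$\widehat X:=\sum_{h=i+1}^jP_hA_hP_h$.

We first bound the error. If $t\in\T_\ell$ has the ancestor $p\in\T_i$,
we have $\chi_tX_\ell=\chi_tA\chi_{F(t)}\chi_{N(p)}$. Each index lies in
at most $\nu$ of the sets $N(p)$, so (\ref{localerror}) yields
\begin{equation*}
  \|D_\ell X_\ell z\|^2
  \leq\tau^2b^{\ell-i}\sum_{p\in\T_i}\|\chi_{N(p)}z\|^2
  \leq\nu b^{\ell-i}\tau^2\|z\|^2\qquad\text{for all } z\in\R^\Idx.
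\end{equation*}
A telescoping sum gives
\begin{equation*}
  X_j-\widehat X
  =\sum_{h=i+1}^j\sum_{\ell=h}^j
     (P_{\ell+1}A_hP_{\ell+1}-P_\ell A_hP_\ell)
  =\sum_{\ell=i+1}^j(D_\ell X_\ell P_{\ell+1}+P_\ell X_\ell D_\ell),
\end{equation*}
and since $X_\ell$ and $D_\ell$ are symmetric, we find
\begin{equation*}
  \|X_j-\widehat X\|\leq 2\sqrt\nu\,\tau\sum_{m=1}^gb^{m/2}
  \leq\frac{2\sqrt{\nu b^g}\,\tau}{1-2^{-1/2}}
  \leq 14\sqrt{\nu b^gL\delta}.
\end{equation*}

Now we bound the ranks. Let $t\in\T_\ell$ for any level $\ell$. The
matrix $P_hA_hP_h$ is supported in the admissible blocks of level $h$,
so it vanishes on $t\times F(t)$ if $h>\ell$. For $\ell\leq i$ this
means $\rho_{\widehat X}(t)=0$. Otherwise let $m:=\min\{\ell,j\}$, and
let $t'\in\T_m$ be the cluster containing $t$. The ranges of all terms
with $h\leq m$ lie in the range of $P_m$, so
\begin{equation*}
  \rho_{\widehat X}(t)\leq\rank\chi_tP_m=\rank\chi_tQ_{t'}\leq r(t').
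\end{equation*}
All clusters $t'\in\T_m$ have the same number of descendants, and
Theorem~\ref{th:ranks} gives
$|\rho_{\widehat X}|_{\alpha,\ell}\leq|r|_{\alpha,m}\leq 2\alpha ck$.

Finally, let $\widehat A$ be the sum of $A_{\rm near}$ and the matrices
$\widehat X$ of all groups. The far-field ranks of $A_{\rm near}$
vanish, and both errors and ranks are subadditive.
\end{proof}

If $\delta\leq n^{-\gamma}$ for a fixed $\gamma\in(0,1]$, we can choose
$g=\lceil\gamma L/2\rceil$. Due to $b^L\leq n$, we have
$b^g\delta\leq b\sqrt\delta$ and obtain the average rank
$\Ord(k/\gamma)$ with the relative error
$\Ord(\gamma^{-1}\sqrt L\,\delta^{1/4})$. For a prescribed accuracy, we
arrive at (\ref{law}).

\begin{coro}[Prescribed accuracy]\label{co:accuracy}
Let (\ref{assumption}) hold with $\delta>0$, and let $\epsilon>0$ satisfy
$R:=\epsilon^2/\delta\geq(196\nu bL^3)^2$. There is a symmetric matrix
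$\widehat A$ with $\|A-\widehat A\|\leq\epsilon\|A\|$ and
\begin{equation*}
  |\rho_{\widehat A}|_{\alpha,\ell}
  \leq 2\alpha ck\left\lceil\frac{2L}{\log_bR}\right\rceil
  \qquad\text{for all } \alpha\geq 1,\ \ell\in\{0,\ldots,L\}.
\end{equation*}
\end{coro}
\begin{proof}
We use $g:=\min\{L,\lceil\frac12\log_bR\rceil\}$. The square of the
relative error is at most
$196\nu L^3b^g\delta\leq 196\nu bL^3\sqrt R\,\delta\leq R\delta=\epsilon^2$.
\end{proof}

Storage and work depend on squares and cubes of the ranks. This is the
reason for considering the higher means, and it allows us to return to
the exact solution of linear systems.

\begin{coro}[Exact solver]
Let $A$ be symmetric positive definite, and let $A$ and $A^{-1}$ be
$\Hm$-matrices of rank $k$ on a regular cluster tree whose leaves all
have size $n_0\geq k$. Then both matrices can be stored exactly in
$\Ord(nn_0)$ units and applied in $\Ord(nn_0)$ operations.

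For the simple structure, given only the $\Hm$-matrix representation of
$A$, we can solve $Ax=z$ in exact arithmetic (including square roots)
using $\Ord(n(k^2L+n_0^2))$ operations for the setup and $\Ord(nn_0)$
for each right-hand side.
\end{coro}
\begin{proof}
Let $\rho$ be the far-field rank of either matrix. Near-field blocks and
leaf bases take $\Ord(nn_0)$ units. A transfer or coupling matrix
connecting $t$ and $s$ has $\rho(t)\rho(s)\leq\rho(t)^2+\rho(s)^2$
entries, and each cluster takes part in $\Ord(1)$ of them. By
Theorem~\ref{th:ranks} with $\alpha=2$, they need
$\Ord(k^2b^L)\subseteq\Ord(nn_0)$ units. The $\Hm^2$-matrix-vector
multiplication uses each coefficient $\Ord(1)$ times.

For the simple structure, we first convert $A$ from the root downwards.
Let $t$ have the father $p$ and the brother $s$. We compute a basis
$U_t$ of the range of $A|_{t\times s}$ from its factors and obtain
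$V_t$ by orthonormalizing $(V_p|_t\;\;U_t)$, dropping dependent columns.
Including the transfer and coupling matrices, this takes
$\Ord(\#t\,(\rho(p)+k)^2)$ operations, i.e., $\Ord(nk^2)$ per level.

Then we eliminate from the leaves upwards, following the idea of
\cite{CHGUPA06}. In a leaf $t$ we complete $V_t$ to an orthonormal
basis. Only $\rho(t)$ of the new unknowns are coupled to other clusters.
Eliminating the others changes only the diagonal block and preserves
positive definiteness. The remaining unknowns of two brothers $t,s$ form
a new leaf of size $\rho(t)+\rho(s)$, with the stacked transfer matrices
as its basis. The work per cluster is cubic in this size for the setup
and quadratic for a right-hand side. Theorem~\ref{th:ranks} with
$\alpha=3$ and $\alpha=2$ bounds the totals by $\Ord(n_0^32^L)$ and
$\Ord(n_0^22^L)$.
\end{proof}

For $k=1$ and constant $n_0$, these matrices are thus handled with
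$\Ord(n\log n)$ operations for the setup, which is the size of the
input, and $\Ord(n)$ for each solve.

\begin{rema}[Generalization]
The matrix itself need not be an exact $\Hm$-matrix. Let $B$ be
symmetric positive definite with condition number $\kappa$, and let $A$
and $C$ be symmetric $\Hm$-matrices of rank $k$ approximating $B$ and
$B^{-1}$ with relative errors at most $\zeta\leq 1/(6\kappa)$. Then $A$
is positive definite and $\|I-CA\|\leq(2\zeta+\zeta^2)\kappa$, so
(\ref{assumption}) holds with $\delta=3\zeta\kappa$.

We have not tried to optimize the constant $c$, which is large for
standard admissibility, and we have not treated irregular trees. We do
not know whether the powers of $L$ in the condition of
Corollary~\ref{co:accuracy} are necessary.
\end{rema}

\section{Model problems and lower bounds}

All examples in this section use the simple structure.

We start with the model problem of \cite{BOGO14}, a symmetric positive
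definite tridiagonal matrix with $n_0=2$. By the nullity theorem
\cite{FIMA86} we have $k=k'=1$. If no subdiagonal entry vanishes, the
first and last cluster of each level $\ell\geq 1$ have far-field rank
$1$, and all others have rank $2$. The sum is $2(2^\ell-1)$, so
Theorem~\ref{th:simple} holds with equality on every level.

For the next examples we fix an integer $g\geq 1$ and let
\begin{align*}
  J&:=\{1,1+g,1+2g,\ldots\}\cap\{1,\ldots,L\}, &
  n_0&:=k\,\#J=k\lceil L/g\rceil.
\end{align*}
We write $\R^\Idx=\R^{2^L}\otimes\R^{n_0}$, where the first factor
enumerates the leaves, and denote by $u_t\in\R^{2^L}$ the indicator
vector of the leaves contained in $t$, scaled to unit length. Let
$(E_j)_{j\in J}$ be diagonal projections of rank $k$ on $\R^{n_0}$ that
sum to the identity, and let
\begin{align*}
  S_j&:=\sum_{\substack{t,s\in\T_j\\ t\times s\text{ admissible}}}u_tu_s^*, &
  \Pi_j&:=S_j^2=\sum_{t\in\T_j}u_tu_t^*, &
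  S&:=\sum_{j\in J}S_j\otimes E_j.
\end{align*}
Then $S$ is a symmetric $\Hm$-matrix of rank $k$ with $S^3=S$ and
$\|S\|=1$.

\begin{theo}[Lower bound]
Let $k,L\geq 1$, $0<\epsilon\leq 1/12$, $0<\delta\leq\epsilon^2$ and
$R:=\epsilon^2/\delta$. For the simple structure of depth $L$ and a
suitable leaf size, there are matrices $A$ and $C$ satisfying
(\ref{assumption}) such that $A$ has condition number at most $3$ and
every matrix $\widehat A$ with $\|A-\widehat A\|\leq\epsilon\|A\|$ satisfies
\begin{equation*}
  |\rho_{\widehat A}|_{1,L}
  \geq\frac34\,k\left\lceil\frac{L}{9+\log_2R}\right\rceil.
\end{equation*}
\end{theo}
\begin{proof}
We choose $g:=\lceil\log_2(144R)\rceil\leq 9+\log_2R$ and
$\eta:=6\epsilon\leq 1/2$. The spectrum of $A:=I+\eta S$ lies in
$[1/2,3/2]$, and $S^3=S$ implies
\begin{equation*}
  A^{-1}=I-\frac{\eta}{1-\eta^2}S
    +\frac{\eta^2}{1-\eta^2}\sum_{j\in J}\Pi_j\otimes E_j.
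\end{equation*}
If $j+g-1\leq L$, let $\Delta_j$ be the block diagonal part of $\Pi_j$
with respect to $\T_{j+g-1}$. Its blocks have size $2^{L-j-g+1}$ and
constant entries $2^{j-L}$, so $\|\Delta_j\|=2^{1-g}$. Otherwise let
$\Delta_j:=0$. We define
\begin{equation*}
  C:=A^{-1}-\frac{\eta^2}{1-\eta^2}\sum_{j\in J}\Delta_j\otimes E_j.
\end{equation*}
The admissible blocks of $S_j$ vanish except on level $j$, those of
$\Pi_j-\Delta_j$ vanish except on the levels $j+1,\ldots,j+g-1$, and all
of them have rank at most one. Each level receives only one
contribution, so $C$ is a symmetric $\Hm$-matrix of rank $k$. Since the
$E_j$ have orthogonal ranges, we get
\begin{equation*}
  \|I-CA\|\leq\|A^{-1}-C\|\,\|A\|\leq\frac{\eta^22^{1-g}}{1-\eta}
  \leq 144\epsilon^22^{-g}\leq\delta.
\end{equation*}

Now let $\|A-\widehat A\|\leq\epsilon\|A\|\leq\eta/4$. Removing the
diagonal leaf blocks of a matrix at most doubles its norm. It turns $A$
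into $\eta S$ and $\widehat A$ into a matrix $Z$ with
$\|\eta S-Z\|\leq\eta/2$. Let $P$ be the block diagonal matrix whose
block $Q_t$ for a leaf $t$ is the orthogonal projection onto the range
of $\widehat A|_{t\times F(t)}$. We have $(I-P)Z=0$ and therefore
$\|(I-P)S\|\leq 1/2$.

The unit vectors $v_i:=u_\Idx\otimes e_i$, $1\leq i\leq n_0$, satisfy
$Sv_i=v_i$, so $\|Pv_i\|^2\geq 3/4$. Summing over $i$ yields
\begin{equation*}
  \frac34\,k\lceil L/g\rceil=\frac34\,n_0\leq\sum_{i=1}^{n_0}\|Pv_i\|^2
  =2^{-L}\sum_{t\in\T_L}\operatorname{trace}Q_t
  =|\rho_{\widehat A}|_{1,L}.\qedhere
\end{equation*}
\end{proof}

For the simple structure and $\epsilon\leq 1/12$,
Corollary~\ref{co:accuracy} is therefore sharp up to a constant factor
in all of $k$, $L$, $\epsilon$ and $\delta$. The diagonal leaf blocks of
$A$ and $C$ are diagonal matrices, so both remain $\Hm$-matrices of rank
$k$ if the leaves are subdivided further.

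\begin{rema}[Symmetry and definiteness are needed]
For $g=1$ we have $\rho_S(t)=kL$ in every leaf. With doubled indices, the
matrices in
\begin{align*}
  \begin{pmatrix} 0 & I\\ I & S\end{pmatrix}^{-1}
  &=\begin{pmatrix} -S & I\\ I & 0\end{pmatrix}, &
  \begin{pmatrix} I & S\\ 0 & I\end{pmatrix}^{-1}
  &=\begin{pmatrix} I & -S\\ 0 & I\end{pmatrix}
\end{align*}
are $\Hm$-matrices of rank $k$ with far-field rank $kL$ in every leaf.
All are hierarchically regular in the sense of \cite{BOGO14}, i.e., the
diagonal block of each cluster is invertible. The first pair is
symmetric, and the second has positive definite symmetric parts.
\end{rema}

\begin{rema}[Averaging is needed]
Let $n_0\geq L$, and fix different indices $i_1,\ldots,i_L$ in one leaf
$t$. Choose $j_\ell$ in the brother of the cluster of level $\ell$
containing $t$. The matrix
$A:=I+\frac12\sum_\ell(e_{i_\ell}e_{j_\ell}^*+e_{j_\ell}e_{i_\ell}^*)$
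is a direct sum of positive definite blocks of sizes one and two. Both
$A$ and $A^{-1}$ are $\Hm$-matrices of rank one, but $\rho_A(t)=L$.
\end{rema}

\begin{rema}[Cholesky factors behave differently]
Let $n_0=L$ and
\begin{align*}
  W&:=\sum_{\ell=1}^L\sum_{t_1,t_2}(u_{t_2}u_{t_1}^*)\otimes(e_1e_\ell^*), &
  A&:=(2L+1)I+W+W^*,
\end{align*}
where $t_1,t_2\in\T_\ell$ run through the first and second sons of each
father. Since $\|W\|\leq L$, $A$ is a positive definite $\Hm$-matrix of
rank one. Let $A=GG^*$ be its Cholesky factorization, and let $p$ be the
set of indices preceding a cluster $t$. All columns of
$A|_{t\times p}=G|_{t\times p}(G|_{p\times p})^*$ are multiples of
$u_t\otimes e_1$, so $G$ is also an $\Hm$-matrix of rank one.

For a leaf $t$, however, the range of $A|_{t\times F(t)}$ contains
$e_\ell$ whenever the cluster of level $\ell$ containing $t$ is a first
son. Hence $|\rho_A|_{1,L}\geq L/2$, and by Theorem~\ref{th:simple} the
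inverse needs a local rank of at least $L/2-1$. An exact $\Hm$-matrix
Cholesky factor, unlike an exact $\Hm$-matrix inverse, does not force
nested bases of small rank.
\end{rema}

\end{document}
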